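# Finite Extended HJB Systems and the Value of Forward-Backward Control Problems: A Non-existence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**: We ask whether the optimal (precommitted) value of Peng's forward-backward control problem can be computed from finitely many PDEs in time and the forward state. We fix a smooth model with a compact control set and vary only the terminal data. We assume that the terminal Hamiltonian has a unique, interior, nondegenerate minimizer. We also assume that the control either moves the diffusion matrix, or moves the drift under nonzero uncontrolled noise and is additively separated from $Z$ in the generators. If the running cost has a nonzero derivative in the backward state at this minimizer, then no smooth finite evolution system with local terminal conditions reproduces the value to all orders in $T-t$ on an open set of data, whatever its size or order. If the running cost does not depend on the backward state, one HJB equation suffices. In the first case, when the value is smooth and its derivatives grow at most polynomially in $1/(T-t)$, it satisfies no nontrivial PDE common to all nearby data. This applies to an explicit mean-variance problem. We also compute the short-horizon error of the extended HJB equation.

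## 1 Introduction

The subject of this paper is the value function
$$
v(t,x)=\inf_{u\in\mathcal U[t,T]}J(t,x;u),\qquad 
J(t,x;u)=\mathbb E\Big[\int_t^T f(r,X_r,Y_r,Z_r,u_r)\,dr+G(X_T)\Big], \tag{1.1}
$$
where the state solves the forward-backward stochastic differential equation (FBSDE)
$$
\begin{cases}
dX_r=\mu(r,X_r,u_r)\,dr+\sigma(r,X_r,u_r)\,dB_r, & X_t=x,\\
dY_r=-h(r,X_r,Y_r,Z_r,u_r)\,dr+Z_r\,dB_r, & Y_T=\Phi(X_T).
\end{cases} \tag{1.2}
$$

Peng (1993) introduced this problem, with an additional cost $\gamma(Y_t)$, and proved a maximum principle. Xu and Yang (2022) asked for its PDE counterpart. They absorb $\gamma$ into $f$ and $G$ by Itô's formula. Assuming that an optimal feedback exists, they arrive at the extended Hamilton-Jacobi-Bellman (HJB) equation
$$
\begin{cases}
\partial_t\bar v+\inf_{u\in U}\{\mathcal L^u\bar v+f(t,x,\bar g,\partial_x\bar g\,\sigma,u)\}=0, & \bar v(T)=G,\\
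\partial_t\bar g+\mathcal L^{u^*}\bar g+h(t,x,\bar g,\partial_x\bar g\,\sigma^*,u^*)=0, & \bar g(T)=\Phi.
\end{cases} \tag{1.3}
$$
Here $\mathcal L^u$ is the generator of $X$, we take $u^*$ to be the minimizer in the first line, and $\sigma^*=\sigma(t,x,u^*)$. The attraction of (1.3) is that it adds unknown functions while keeping $(t,x)$ as the only independent variables. We ask whether *any* finite number of additional unknowns can produce $v$.

Systems like (1.3) describe equilibrium strategies; see Basak and Chabakauri (2010) and Björk, Khapko and Murgoci (2017). Wang, Yong and Zhou (2022), the closest earlier work on our question, showed that (1.1) is time-inconsistent in general. They also formally derived an equation for $v$ whose optimality condition is not a finite-dimensional minimization. Time inconsistency does not exclude a different or larger system, however. Section 5.3 gives a time-inconsistent problem whose value solves a system of two equations for all terminal data.

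The descriptions of precommitted values by Karnam, Ma and Zhang (2017) and İşeri and Zhang (2023) use additional independent variables or set-valued unknowns. To our knowledge, it has not been proved that finite systems in $(t,x)$ must fail. Results of a similar kind in other fields include the non-existence of finite-dimensional filters for the cubic sensor (Hazewinkel, Marcus and Sussmann 1983) and the study of Bellman-closed statistics by Rowland et al. (2019).

We assume smooth coefficients with the growth bounds of Assumption 1 and a compact control set. Definition 1 introduces three local conditions. *Regular* means that the terminal Hamiltonian has a unique, interior, nondegenerate minimizer. *Active* means that the control moves the diffusion matrix, or moves the drift under nonzero uncontrolled noise with no cross terms in $(u,z)$. *Coupled* means that $(f_y,f_z)\ne0$ at the minimizer. We prove the following.

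(**i**) In the regular case, $v$ has a complete expansion in powers of $T-t$ (Theorem 1). We assume neither convexity, nor existence of an optimal control, nor smoothness of $v$. The process $Y$ may be multidimensional.

(**ii**) In the regular, active and coupled case, no smooth finite evolution system with local terminal conditions reproduces this expansion on an open set of terminal data (Theorem 2). This is the main result. The system may be designed specially for the given $\mu,\sigma,h,f$ and $T$. For regular and active problems it follows that either one equation suffices or no finite number does (Corollary 1).

(**iii**) Suppose, in the setting of (ii), that $v$ is smooth for $t<T$, with derivatives of polynomial growth in $1/(T-t)$. Then its derivatives up to any given order, at suitable interior points, fill a set with nonempty interior as the data vary (Theorem 3). This also excludes classical solutions of systems that are singular at $T$ or have nonlocal terminal conditions.

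(**iv**) In the regular case, we compute the coefficient of $(T-t)^2$ in the error of (1.3), and that of $(T-t)^3$ when $f$ does not depend on $z$ (Proposition 2).

The difficulty in (ii) is that the terminal data are themselves finitely many functions of $x$, so a count of parameters at $t=T$ gives no obstruction. We show instead that a finite system forces a linear differential relation on the first variations of $v$. The interaction of two rapidly varying perturbations extends this relation to variations that terminal data cannot produce directly. After finitely many such extensions we reach a contradiction. The method borrows from higher-order linearization (Kurylev, Lassas and Uhlmann 2018), normal forms (Foias and Saut 1987) and saturation (Agrachev and Sarychev 2005).

Section 2 proves the expansion, and Section 3 the non-existence theorems. Section 4 returns to Peng's cost and to (1.3). Section 5 contains examples, and Section 6 concludes.

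## 2 The Framework and a Short-Horizon Expansion

Let $B$ be an $m$-dimensional Brownian motion and $U$ a compact subset of a Euclidean space. The set $\mathcal U[t,T]$ consists of the $U$-valued processes that are progressively measurable for the augmented filtration of $(B_r-B_t)_{r\ge t}$. The processes $X,Y,Z$ take values in $\mathbb R^d,\mathbb R^n,\mathbb R^{n\times m}$. We write
$$
\tau=T-t,\qquad a=\sigma\sigma^\top,\qquad \mathcal L^u=\mu\cdot\partial_x+\tfrac12a:\partial_x^2,
$$
where the colon is the trace inner product.

**Assumption 1.** The functions $\mu,\sigma,h,f$ are smooth. Uniformly for bounded $t$ and $u\in U$, the functions $\mu,\sigma,h$ are Lipschitz in $(x,y,z)$, and
$$
|\partial_y^i\partial_z^j(f,h)|\le C(1+|x|+|y|)^C(1+|z|)^{2-j},\qquad i+j\le2 .
$$
*Terminal data* are smooth pairs $D=(G,\Phi)$ with $G$ of polynomial growth and $\Phi$ Lipschitz.

We use two standard facts about Lipschitz equations (Zhang 2017, Chapters 3 and 4). First, for every $l\ge2$, uniformly in the control and for bounded $x$,
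$$
\mathbb E\Big[\sup_r|X_r-x|^l+\sup_r|Y_r-\Phi(x)|^l+\Big(\int_t^T|Z_r|^2dr\Big)^{l/2}\Big]\le C_l\tau^{l/2}. \tag{2.1}
$$
Second, if the terminal value and the drift of a BSDE are perturbed, then $\mathbb E[\sup|\delta Y|^2+\int|\delta Z|^2]$ is at most a constant times the sum of the squared $L^2$ norms of the perturbations.

### 2.1 Regular, active and coupled jets

The *jet* of $D$ at $x$ is the sequence $(x,(\partial^\alpha D(x))_\alpha)$. Jets carry the product topology, and every jet is attained, by Borel's lemma. A jet determines the terminal Hamiltonian
$$
H(u)=\mathcal L^uG(x)+f\big(T,x,\Phi(x),\partial_x\Phi(x)\sigma(T,x,u),u\big).
$$

**Definition 1.** A jet is *regular* if $H$ has a unique minimizer $u_0$ on $U$, this minimizer is interior, and $H_{uu}(u_0)$ is positive definite. Its *base point* is then $(T,x,\Phi(x),\partial_x\Phi(x)\sigma(T,x,u_0),u_0)$.

A regular jet is *coupled* if $(f_y,f_z)\ne0$ at the base point. It is *active* if one of the following holds.

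**(A)** $\partial_ua\neq0$ at the base point.

**(B)** $\sigma\ne0$ and $\partial_u\mu\ne0$ at the base point, and $\partial_u\sigma$, $f_{uz}$, $h_{uz}$ vanish near it.

All these conditions are open. Ellipticity is not required.

### 2.2 An equation with a multiplier

We introduce an auxiliary variable $p\in\mathbb R^n$, which plays the role of the forward adjoint process in Peng (1993). The use of a multiplier as a state is known from Marcet and Marimon (2019). Equation (2.4) below is formally a support-function version of the set-valued equation of İşeri and Zhang (2023). We need only its Taylor series at $T$.

Let $D$ have a regular jet at $x_0$, and put $F=f+p\cdot h$. For a function $W(t,x,p)$, write
$$
y=W_p,\quad S=W_{pp},\quad P=W_x,\quad R=\partial_xW_p,\quad M=W_{xx}.
$$
Treating these as independent variables, define for $q\in\mathbb R^{n\times m}$
$$
z(q)=R\sigma+Sq,\qquad K(u,q)=\mu\cdot P+\tfrac12a:M+F(t,x,y,z(q),u)-\tfrac12q:Sq. \tag{2.2}
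$$
We restrict $(t,x,p,y,S,P,R,M)$ to a small neighbourhood of the value given by $W=G+p\cdot\Phi$ at $(T,x_0,0)$. There $|F_{zz}|\le C_0$ for all $z$ and $u\in U$, and we may assume $C_0|S|\le\frac12$.

The equation $q=F_z(t,x,y,z(q),u)$ has a unique solution $q(u)$ by contraction. It is smooth in all variables by the implicit function theorem. At the centre of the neighbourhood, $K(u,q(u))=H(u)$. By regularity, after shrinking the neighbourhood, $u\mapsto K(u,q(u))$ has a unique minimizer $\hat u$, which is interior and smooth in all variables. Set
$$
\hat q=q(\hat u),\qquad \mathcal H=K(\hat u,\hat q).
$$

Let $S_+$ be the positive part of the largest eigenvalue of $S$. We have $K_q=S(F_z-q)$, which vanishes at $q(u)$. Moreover,
$$
K_{qq}[q',q']\ge-q':(S+C_0S^2)q'\ge-2S_+|q'|^2.
$$
Hence
$$
K(u,q)\ge\mathcal H-S_+|q-q(u)|^2\qquad\text{for all }u\in U,\ q\in\mathbb R^{n\times m}. \tag{2.3}
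$$

Consider the equation
$$
W_t+\mathcal H[W]=0,\qquad W(T,x,p)=G(x)+p\cdot\Phi(x). \tag{2.4}
$$
Matching powers of $\tau$ gives a unique formal solution $\sum_k\tau^kW_k(x,p)$. Each $W_k$ is a *local function*, meaning a smooth function of $p$ and of finitely many coordinates of the jet of $D$ at $x$.

Since $K_u=K_q=0$ at $(\hat u,\hat q)$, the first derivatives of $\mathcal H$ are those of $K$. Thus $\mathcal H_p=h$, and the linearization of $W\mapsto\mathcal H[W]$ is
$$
L\varphi=\mathcal L^{\hat u}\varphi+F_y\cdot\varphi_p+\hat q:(\partial_x\varphi_p\,\sigma)+\tfrac12\hat q:\varphi_{pp}\hat q. \tag{2.5}
$$
This is the generator of
$$
dX=\mu(r,X,\hat u)\,dr+\sigma(r,X,\hat u)\,dB,\qquad dp=F_y\,dr+\hat q\,dB. \tag{2.6}
$$

### 2.3 Verification theorem

**Theorem 1.** *Let Assumption 1 hold, and let $D$ have a regular jet at $x_0$. For every $N$,*
$$
v(T-\tau,x)=\sum_{k<N}\tau^kW_k(x,0)+O(\tau^N)
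$$
*uniformly for $x$ near $x_0$. The estimate is also uniform for small $\vartheta$ in any finite-dimensional family $D+\sum_i\vartheta_i\varphi_i$ with $\varphi_i\in C_c^\infty$.*

**Proof.** By Borel's lemma, choose a smooth $W$ with Taylor series $\sum\tau^kW_k$, defined for small $\tau$ and for $(x,p)$ in a ball $\Omega$ around $(x_0,0)$. In a family, choose it smooth in $\vartheta$ as well. All constants below are then uniform in $\vartheta$.

Call a quantity *negligible* if it is $O(\tau^N)$ for every $N$, uniformly in controls and for starting points in compact subsets of $\Omega$. The residual $W_t+\mathcal H[W]$ and its derivatives are negligible.

**Step 1: an inequality.** Let $u$ be a control with forward state $X$. Suppose that, up to a stopping time $\theta\le T$,
$$
dY^0=-f(r,X,Y,Z,u)\,dr+d(\text{martingale}),\qquad dY=-h(r,X,Y,Z,u)\,dr+Z\,dB, \tag{2.7}
$$
where negligible errors are allowed in the drifts. Let $dp=b\,dr+q\,dB$. Assume that before $\theta$ the process $Y$ is bounded and $(X,p)$ stays in a compact subset of $\Omega$. Put
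$$
\Delta_r=Y^0_r+p_r\cdot Y_r-W(r,X_r,p_r).
$$
By Itô's formula, the drift of $\Delta$ is, up to a negligible term,
$$
-\big(W_t+K(u,q)\big)-\big[F(Y,Z)-F(y,z(q))-b\cdot(Y-y)-q:(Z-z(q))\big]. \tag{2.8}
$$
The square bracket vanishes if we choose
$$
b=\int_0^1F_y\big((1-\nu)y+\nu Y,Z\big)d\nu,\qquad 
q=\int_0^1F_z\big(y,(1-\nu)z(q)+\nu Z\big)d\nu. \tag{2.9}
$$
The second equation determines $q$ by contraction. By Assumption 1, $|b|\le C(1+|Z|^2)$ and $|q|\le C(1+|Z|)$, and the same bounds hold for their Lipschitz constants in $p$. Since $\int|Z|^2<\infty$, the equation for $p$ has a unique solution up to its exit time. With this choice, (2.3) gives
$$
\Delta_t\ge\mathbb E\Delta_\theta-\mathbb E\int_t^\theta S_+|q-q(u)|^2dr-\text{negligible}. \tag{2.10}
$$

**Step 2: a candidate.** Solve (2.6) from $(t,x,p)$ and call the solution $(\bar X,\bar p)$. Stop it at $T$ or on leaving a small fixed ball around $(x,p)$. The coefficients are bounded, so the probability of stopping before $T$ is negligible. Along this solution set
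$$
\bar Y=W_p,\qquad \bar Z=z(\hat q),\qquad \bar Y^0=W-\bar p\cdot W_p.
$$
The $p$-derivative of the residual is $(\partial_t+L)W_p+h$. Hence $(\bar Y,\bar Z)$ satisfies the second equation of (2.7). Now apply (2.8) with $Y^0=-\int f\,dr$ and with the multiplier $\bar p$. The bracket is zero, so $\bar Y^0$ satisfies the first equation. At time $T$ we have $(\bar Y^0,\bar Y)=(G,\Phi)(\bar X_T)$.

**Step 3: $S_+$ is negligible.** Suppose that $S_+=O(\tau^j)$ locally uniformly on $\Omega$. This holds for $j=1$, since $S=0$ at $T$.

Apply Step 1 to the candidate, with a second multiplier $p'$ defined by (2.9) and started at $p+\delta\mathbf n$, where $|\mathbf n|=1$ and $\delta$ is small. Stop also when $(\bar X,p')$ leaves the ball. The coefficients of $p'$ are smooth functions of $(r,\bar X,\bar p,p')$. When $p'=\bar p$ they equal those of $\bar p$, and $q-q(u)$ vanishes. Gronwall's inequality therefore gives
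$$
\mathbb E|p'_{r\wedge\theta}-\bar p_{r\wedge\theta}|^2\le C\delta^2,\qquad \mathbb E\int_t^\theta|q-q(u)|^2dr\le C\tau\delta^2.
$$
The variable $\Delta_\theta$ is bounded and vanishes when $\theta=T$. Thus (2.10) becomes
$$
W(t,x,p)+\delta\mathbf n\cdot W_p(t,x,p)-W(t,x,p+\delta\mathbf n)\ge-C\tau^{j+1}\delta^2-\text{negligible}.
$$
The left side is $-\frac12\delta^2\mathbf n\cdot S\mathbf n+O(\delta^3)$. Taking $\delta=\tau^{j+1}$ gives $S_+=O(\tau^{j+1})$. The claim follows by induction.

**Step 4: the lower bound.** Let $u$ be any control. Let $(Y,Z)$ solve (1.2), and let $Y^0$ be the conditional expected remaining cost. Define $p$ by (2.9) with $p_t=0$. Stop when $(X,p)$ leaves the ball or $|Y-\Phi(x)|$ reaches $1$.

By (2.1) and the bounds on $b$ and $q$, the probability of $\{\theta<T\}$ is negligible. The variable $\Delta_\theta$ is bounded in $L^2$ and vanishes on $\{\theta=T\}$. Also $\mathbb E\int_t^\theta|q-q(u)|^2dr\le C\tau$. By (2.10) and Step 3,
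$$
J(t,x;u)-W(t,x,0)=\Delta_t\ge-\text{negligible}.
$$

**Step 5: the upper bound.** Use the control of Step 2, started with $p=0$, until its stopping time $\theta$, and a constant control afterwards. Let $(Y^0,Y,Z)$ be the true backward processes. The difference $(Y^0-\bar Y^0,Y-\bar Y)_\theta$ is bounded in $L^4$ and vanishes on $\{\theta=T\}$, so it is negligible in $L^2$. By stability, $Y-\bar Y$ and $Z-\bar Z$ are negligible in $L^2$ on $[t,\theta]$. Since $\bar X,\bar Y,\bar Z$ are bounded there,
$$
|f(Y,Z)-f(\bar Y,\bar Z)|\le C(1+|Y|)^C(1+|Z|)\big(|Y-\bar Y|+|Z-\bar Z|\big).
$$
By Cauchy-Schwarz and (2.1), $J(t,x;u)-W(t,x,0)=Y^0_t-\bar Y^0_t$ is negligible. $\Box$

## 3 Non-existence of Finite Systems

In this section $\mu,\sigma,h,f,U$ and $T$ are fixed.

**Definition 2.** A *finite system* on an open set $\mathcal O$ of regular jets consists of equations for an unknown $w(t,x)\in\mathbb R^N$,
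$$
\partial_tw+\mathcal F\big(t,x,(\partial_x^\alpha w)_{|\alpha|\le l}\big)=0,\qquad 
w(T,x)=\Psi\big(x,(\partial^\alpha D(x))_{|\alpha|\le l}\big), \tag{3.1}
$$
and an *output* $\Pi(t,x,(\partial_x^\alpha w)_{|\alpha|\le l})$. The integers $N,l\ge1$ are arbitrary. The maps $\mathcal F,\Psi,\Pi$ are smooth near the arguments generated at $t=T$ by $\mathcal O$. The system is *exact* at a jet if the output of its formal solution in powers of $\tau$ equals $\sum_k\tau^kW_k(x,0)$ at that jet.

No parabolicity, monotonicity or solvability is required. The equations may involve $G$ and $\Phi$, since these can be included as unknowns that are constant in time. System (1.3) is an example.

By Theorem 1, exactness is necessary for a solution that is smooth up to $T$ to have output $v$. It is equally necessary for any weak solution whose output has the formal series as its asymptotic expansion.

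**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal O$ be a nonempty open set of regular, active and coupled jets. No finite system is exact throughout $\mathcal O$. More precisely, any finite system on $\mathcal O$ is exact only on a relatively closed, nowhere dense subset.*

### 3.1 Reduction to a rank statement

We identify $D$ with $G+p\cdot\Phi$, so that variations of the terminal data are functions affine in $p$. For any smooth $\varphi(x,p)$, affine or not, let $\mathcal S_D\varphi$ be the formal series solving
$$
\partial_\tau\mathcal S_D\varphi=L\,\mathcal S_D\varphi,\qquad \mathcal S_D\varphi|_{\tau=0}=\varphi.
$$
Here $L$ is evaluated on the formal solution of (2.4). For affine $\varphi$, this is the derivative of that formal solution in the direction $\varphi$.

Let $I_k=\{(i,\alpha):i+|\alpha|\le k\}$. For a point $x_0$, put
$$
\Gamma_D\varphi=\big(\partial_\tau^i\partial_x^\alpha\mathcal S_D\varphi(\tau,x_0,0)\big)_{(i,\alpha)\in I_k}\in\mathbb R[[\tau]]^{I_k}.
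$$
Let $E(D)$ be the span of $\{\Gamma_D\varphi:\varphi\text{ affine in }p\}$ over the field $\mathbb R((\tau))$ of formal Laurent series.

**Proposition 1.** *Under the assumptions of Theorem 2, for every $k$ there are $D$ and $x_0$, with the jet of $D$ at $x_0$ in $\mathcal O$, such that $\dim E(D)=|I_k|$.*

**Proof of Theorem 2.** Suppose that a system is exact on $\mathcal O$. Differentiating in the data, we find that $\mathcal S_D\varphi(\tau,x,0)$ is the linearized output of a formal solution $\delta w$ of the linearization of (3.1). Use that linearized equation to eliminate time derivatives. Each entry of $\Gamma_D\varphi$ is then a linear combination of the components of
$$
\partial_x^\alpha\delta w(\tau,x_0),\qquad|\alpha|\le l(k+1),
$$
with coefficients in $\mathbb R[[\tau]]$ that do not depend on $\varphi$. Therefore
$$
\dim E(D)\le N\binom{l(k+1)+d}{d}<\binom{k+d+1}{d+1}=|I_k| \tag{3.2}
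$$
for large $k$. This contradicts Proposition 1.

Exactness is a countable family of equalities between continuous functions of the jet, so it defines a closed set. The argument above applies to every nonempty open subset of $\mathcal O$, so this set has empty interior. $\Box$

We now prepare the proof of Proposition 1. Shrink $\mathcal O$ so that, at the base points, either $f_z\neq0$ throughout or $f_z=0$ throughout. Fix a point $x_0$ at which $\mathcal O$ contains jets, and translate it to $0$. Among data whose jet at $0$ lies in $\mathcal O$, choose $D_0$ maximizing $\varrho=\dim E(D)$. **Suppose, for a contradiction, that $\varrho<|I_k|$.**

**Lemma 1.** *There is a nonzero finite linear combination $\Lambda$ of derivatives at $(x,p)=(0,0)$ such that $\Lambda\varphi=0$ for every smooth $\varphi$ with $\Gamma_{D_0}\varphi\in E(D_0)$.*

**Proof.** Choose a nonzero row vector $c=(c_{i\alpha}(\tau))$ annihilating $E(D_0)$. After multiplication by a power of $\tau$, its entries are power series and $c(0)\ne0$. Put
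$$
\Lambda\varphi=c(0)\cdot\Gamma_{D_0}\varphi|_{\tau=0}.
$$
We must show that $\Lambda\neq0$. Let $i$ be the largest index for which some $c_{i\alpha}(0)$ is nonzero.

Suppose first that $f_{z^j}\ne0$ at the base point, where $z^j$ is a row of $z$. Give $p$ weight $1$ and $\tau$ weight $2$. By (2.5), $L$ lowers weight by at most $2$, and its part of weight $-2$ is $\varphi\mapsto\frac12f_z:\varphi_{pp}f_z$. Here $f_z$ is evaluated at $\tau=0$, $p=0$ and is a function of $x$. Hence, for smooth $\chi(x)$,
$$
\mathcal S_{D_0}(p_j^{2i}\chi)(\tau,x,0)=\frac{(2i)!}{2^ii!}\,|f_{z^j}|^{2i}\chi(x)\,\tau^i+O(\tau^{i+1}).
$$

Otherwise $\hat q$ vanishes at $\tau=0$, $p=0$ for all $x$ near $0$, and some $f_{y_j}$ is nonzero. Give both $p$ and $\tau$ weight $1$. Now $L$ lowers weight by at most $1$, with leading part $f_y\cdot\partial_p$. Hence
$$
\mathcal S_{D_0}(p_j^{i}\chi)(\tau,x,0)=(f_{y_j})^i\chi(x)\,\tau^i+O(\tau^{i+1}).
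$$

In both cases the value of $\Lambda$ on this test function is $\sum_\alpha c_{i\alpha}(0)\partial^\alpha(\chi_0\chi)(0)$, for a fixed smooth $\chi_0$ with $\chi_0(0)\neq0$. This is nonzero for a suitable $\chi$. $\Box$

Write $\Lambda=\sum_{|\alpha|\le\ell_0}\Lambda_\alpha\partial_x^\alpha|_{x=0}$, where each $\Lambda_\alpha$ is a combination of derivatives at $p=0$ and $\ell_0$ is the exact order in $x$. Choose $e\in\mathbb R^d$ such that
$$
\Lambda^e:=\sum_{|\alpha|=\ell_0}e^\alpha\Lambda_\alpha\ne0. \tag{3.3}
$$
We also require that, at the base point, $e\cdot ae>0$, and that $\partial_u(e\cdot ae)\ne0$ in case (A) and $\partial_u(\mu\cdot e)\ne0$ in case (B). Each requirement excludes only a proper algebraic subset of $\mathbb R^d$.

### 3.2 Interaction of two perturbations

Choose affine $\varphi_1,\dots,\varphi_\varrho$ such that the exterior product
$$
\omega_D=\Gamma_D\varphi_1\wedge\dots\wedge\Gamma_D\varphi_\varrho
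$$
is nonzero at $D_0$. It remains nonzero when the jet of $D$ at $0$ is near that of $D_0$. By the maximality of $\varrho$, a vector then belongs to $E(D)$ exactly when its exterior product with $\omega_D$ vanishes.

An *amplitude* is a polynomial $\zeta(\eta)$ in $\eta\in\mathbb R^d$ whose coefficients are local functions, defined near the jet of $D_0$ and $p=0$. Inserting the jet of $D$ at $x$ gives a function $\zeta[D](\eta)$ of $(x,p)$. We call $\zeta$ *admissible* if
$$
\omega_D\wedge\Gamma_D\big(\mathrm e^{\eta\cdot x}\zeta[D](\eta)\big)=0 \tag{3.4}
$$
for all $\eta$ and all $D$ whose jet at $0$ is near that of $D_0$. The constant $1$ is admissible.

From now on, $a$ and the displayed derivatives of $\mathcal H$ and $F$ are evaluated at $\tau=0$, so they are local functions. For a real parameter $\lambda$, put
$$
A=\tfrac12e\cdot ae>0,\qquad \xi=\lambda e,\qquad \xi'=\eta-\lambda e.
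$$
The *total degree* of $\lambda^i\eta^\alpha$ is $i+|\alpha|$, where $i$ may be negative.

**Lemma 2.** *Let $\zeta$ be admissible and of degree at most $\ell$ in $\eta$, with homogeneous part $\zeta^{(\ell)}$ of degree $\ell$. Let $\pi\in\{1,p_1,\dots,p_n\}$. Define a polynomial $\dot\zeta$ in $(\lambda,\eta)$ by*
$$
\mathrm e^{\xi\cdot x}\dot\zeta=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\zeta[D+\varepsilon\pi\mathrm e^{\xi\cdot x}](\xi').
$$
*There is a Laurent series $\mathcal B$ in $1/\lambda$, with amplitudes as coefficients, such that the coefficient of each power of $\lambda$ in $\dot\zeta+\mathcal B$ is admissible. Moreover:*

*(i) In case (A), $\mathcal B$ has total degree at most $\ell+2$. Its part of that degree is the expansion in $1/\lambda$ of*
$$
\frac{\mathcal H_{MM}[\xi\otimes\xi,\xi'\otimes\xi']\;\pi\,\zeta^{(\ell)}(\xi')}{\xi\cdot a\xi'}. \tag{3.5}
$$

*(ii) In case (B) with $\ell=0$, $\mathcal B$ has total degree at most $0$. Its part of that degree is the expansion of*
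$$
\frac{\mathcal H_{PP}[\xi,\xi']\,\pi\zeta+\sum_{i,j}F_{z^iz^j}[\sigma^\top\xi,\sigma^\top\xi']\,\partial_{p_i}\pi\,\partial_{p_j}\zeta}{\xi\cdot a\xi'}. \tag{3.6}
$$

**Proof. Step 1: differentiating the relation.** Put $\psi=\pi\mathrm e^{\xi\cdot x}$ and $\varphi=\mathrm e^{\xi'\cdot x}\zeta[D](\xi')$. After a cutoff away from $x=0$, $\psi$ is a variation of the terminal data. Write (3.4) with $D+\varepsilon\psi$ and $\xi'$ in place of $D$ and $\eta$, and differentiate at $\varepsilon=0$. This gives
$$
\dot\omega\wedge\Gamma_D\varphi+\omega_D\wedge\big(\partial_\tau^i\partial_x^\alpha\Theta(\tau,0,0)\big)_{I_k}=0, \tag{3.7}
$$
where
$$
\partial_\tau\Theta=L\Theta+Q(\mathcal S_D\psi,\mathcal S_D\varphi),\qquad \Theta|_{\tau=0}=\mathrm e^{\eta\cdot x}\dot\zeta. \tag{3.8}
$$
Here $Q$ is the second differential of $W\mapsto\mathcal H[W]$. Each term of $\dot\omega$ is obtained by replacing one factor $\Gamma_D\varphi_j$ with the vector of derivatives of $\Theta_j$, where
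$$
\partial_\tau\Theta_j=L\Theta_j+Q(\mathcal S_D\psi,\mathcal S_D\varphi_j),\qquad\Theta_j|_{\tau=0}=0.
$$

**Step 2: a fast time.** After the exponential factor in $x$ is removed, the coefficient of $\tau^i$ in each of these series is a polynomial in $(\lambda,\eta)$. Its degree is at most $2i$ plus a constant, because $L$ has order two. We may therefore substitute $\tau=s/\lambda^2$ and work in the ring $\mathcal C[\eta][[s]]((\lambda^{-1}))$, where $\mathcal C$ denotes the smooth germs in $(x,p)$. Identity (3.7) holds for all real $\lambda$ and $\eta$, so it remains valid after this substitution.

Consider the subspaces
$$
\mathcal E_j=\mathrm e^{jsA}\,\mathcal C[s,\eta]((\lambda^{-1})),\qquad j=0,1,2.
$$
Their coefficients are *polynomials* in $s$ times $\mathrm e^{jsA}$. They are stable under $\partial_s,\partial_x,\partial_p$, and indices add under multiplication. Any series in $\tau$ that does not involve $\lambda$ lies in $\mathcal E_0$.

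For $\xi''\in\{\xi,\xi',\eta\}$, formula (2.5) gives
$$
\lambda^{-2}\mathrm e^{-\xi''\cdot x}L\,\mathrm e^{\xi''\cdot x}=\frac{\xi''\cdot a\xi''}{2\lambda^2}+(\text{terms of total degree at most }-1). \tag{3.9}
$$
The omitted terms are differential operators in $(x,p)$ with coefficients in $\mathcal E_0$. No positive power of $\lambda$ occurs in (3.9). The coefficient of $\lambda^0$ is $A$ for $\xi$ and $\xi'$, and is $0$ for $\eta$.

We can thus solve the equations uniquely, one power of $\lambda$ at a time. For $\xi$ and $\xi'$, each stage inverts $\partial_s-A$ with a prescribed initial value. This preserves the class of polynomials times $\mathrm e^{sA}$. Consequently
$$
\mathcal S_D\psi,\ \Theta_j\in\mathrm e^{\xi\cdot x}\mathcal E_1,\qquad \mathcal S_D\varphi\in\mathrm e^{\xi'\cdot x}\mathcal E_1. \tag{3.10}
$$

**Step 3: separating the exponentials.** By (3.10), the source in (3.8) lies in $\mathrm e^{\eta\cdot x}\mathcal E_2$. Since $A\ne0$, the operator $\partial_s$ is invertible on $\mathrm e^{2sA}\mathcal C[s,\eta]$. Hence the differential equation in (3.8) has a unique particular solution $\mathrm e^{\eta\cdot x}\Theta^\sharp$ with $\Theta^\sharp\in\mathcal E_2$. Define
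$$
\mathcal B=-\Theta^\sharp|_{s=0},\qquad \dot\zeta+\mathcal B=\sum_j\lambda^{-j}\zeta_j.
$$
Each $\zeta_j$ is obtained from local functions by finitely many differentiations, sums, products and divisions by $A$. It is therefore an amplitude. By uniqueness,
$$
\Theta=\mathrm e^{\eta\cdot x}\Theta^\sharp+\sum_j\lambda^{-j}\mathcal S_D(\mathrm e^{\eta\cdot x}\zeta_j[D]).
$$

Insert this in (3.7) and consider a fixed power of $\lambda$. The term $\dot\omega\wedge\Gamma_D\varphi$ and the term containing $\Theta^\sharp$ each contribute a polynomial in $s$ times $\mathrm e^{2sA(0,0)}$. The remaining term contributes a polynomial in $s$. These two classes meet only in zero. Therefore
$$
\sum_j\lambda^{-j}\,\omega_D\wedge\Gamma_D(\mathrm e^{\eta\cdot x}\zeta_j[D])=0 .
$$
The monomials $\lambda^{-j}\tau^i=s^i\lambda^{-j-2i}$ are distinct for distinct $(i,j)$. So every summand vanishes, and each $\zeta_j$ is admissible.

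**Step 4: the leading part.** The operators (3.9) do not raise total degree. Their parts of degree zero are multiplication operators. Hence the parts of highest total degree in $\mathrm e^{-\xi\cdot x}\mathcal S_D\psi$ and $\mathrm e^{-\xi'\cdot x}\mathcal S_D\varphi$ are
$$
\pi\exp(\tfrac\tau2\,\xi\cdot a\xi)\qquad\text{and}\qquad\zeta^{(\ell)}(\xi')\exp(\tfrac\tau2\,\xi'\cdot a\xi').
$$
The leading part of $\mathrm e^{-\eta\cdot x}Q(\mathcal S_D\psi,\mathcal S_D\varphi)$ is the product of these two exponentials with a factor $Q_0$, which we now identify.

In case (A), only the $MM$ term of $Q$ contains four $x$-derivatives. So $Q_0$ is the numerator of (3.5).

In case (B), $a$ does not depend on $p$, and $\mathcal H-\frac12a:M$ does not depend on $M$. The leading terms of $Q$ come from the Hessian in $(P,R)$. At $S=0$, the condition $F_{uz}=0$ shows that $\hat u$ does not depend on $R$ and that $\mathcal H_R=F_z\sigma^\top$ does not depend on $P$. Thus $\mathcal H_{PR}=0$, and $Q_0$ is the numerator of (3.6).

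Finally,
$$
\tfrac12\xi\cdot a\xi+\tfrac12\xi'\cdot a\xi'-\tfrac12\eta\cdot a\eta=-\xi\cdot a\xi'.
$$
The expression $\xi\cdot a\xi'=-2A\lambda^2+\lambda e\cdot a\eta$ is invertible as a Laurent series. The leading part of $\Theta^\sharp|_{s=0}$ is therefore $-Q_0/(\xi\cdot a\xi')$. $\Box$

### 3.3 Generating all powers of the multiplier

**Lemma 3.** *There is a local function $\beta$, nonzero at the jet of $D_0$ and $p=0$, with the following property. For every multi-index $\kappa\in\mathbb N^n$ there are integers $\ell,N\ge0$ and an admissible amplitude $\zeta$ of degree at most $\ell$ such that $\zeta^{(\ell)}(e)=\beta^Np^\kappa$.*

**Proof. Case (A).** At $S=0$, $\mathcal H$ is a nondegenerate minimum over $u$ of a function affine in $M$. Hence
$$
\beta:=\frac{\mathcal H_{MM}[e\otimes e,e\otimes e]}{2A}=-\frac{\partial_u(e\cdot ae)\cdot K_{uu}^{-1}\,\partial_u(e\cdot ae)}{8A}\ne0.
$$
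Apply Lemma 2 with $\pi=p_i$, and let $\tilde\zeta$ be the coefficient of $\lambda^1$ in $\dot\zeta+\mathcal B$. It is admissible and has degree at most $\ell+1$ in $\eta$. Since $\dot\zeta$ has degree at most $\ell$ in $\eta$, the part $\tilde\zeta^{(\ell+1)}$ comes from (3.5) alone. At $\eta=\nu e$, expression (3.5) equals
$$
\beta p_i\,\zeta^{(\ell)}(e)\,\lambda(\nu-\lambda)^{\ell+1}.
$$
Thus $\tilde\zeta^{(\ell+1)}(e)=\beta p_i\zeta^{(\ell)}(e)$. Starting from $\zeta=1$ and iterating proves the claim.

**Case (B).** Put
$$
\beta=\frac{\mathcal H_{PP}[e,e]}{2A}=-\frac{\partial_u(\mu\cdot e)\cdot K_{uu}^{-1}\,\partial_u(\mu\cdot e)}{2A}\ne0,\qquad 
b_{ij}=\frac{F_{z^iz^j}[\sigma^\top e,\sigma^\top e]}{2A}.
$$
These are functions of $(x,p,\Phi,\partial_xG,\partial_x\Phi)$. Since $F_{uz}=0$, each $b_{ij}$ is affine in $p$. Let $\mathcal N$ be the vector space of admissible amplitudes that depend on these variables only, and not on $\eta$.

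The space $\mathcal N$ is stable under multiplication by functions of $(x,\Phi,\partial_xG,\partial_x\Phi)$. Indeed, fix $D$ and $\zeta\in\mathcal N$. Each Taylor coefficient of $\omega_D\wedge\Gamma_D(\chi\zeta[D])$ is a finite combination of derivatives of $\chi(x)$ at $0$. It vanishes for every exponential $\chi$, and hence for every smooth $\chi$.

Take the coefficient of $\lambda^0$ in Lemma 2. For $\pi=1$ it is $\beta\zeta$. For $\pi=p_i$ it is
$$
\nabla_i\zeta:=\partial_{\Phi_i}\zeta+\sum_jb_{ij}\partial_{p_j}\zeta+\beta p_i\zeta.
$$
So $\mathcal N$ is stable under $\nabla_i$ and under multiplication by $\beta$.

Suppose that $\beta^Np^\kappa\in\mathcal N$ for all $|\kappa|\le j$, as is true for $j=N=0$. The Leibniz rule gives
$$
\beta^{2N}\nabla_ip^\kappa=2\beta^N\nabla_i(\beta^Np^\kappa)-\nabla_i(\beta^{2N}p^\kappa)\in\mathcal N.
$$
The left side is the sum of $\beta^{2N+1}p_ip^\kappa$ and of $\beta^{2N}$ times a polynomial in $p$ of degree at most $j$. The latter term belongs to $\mathcal N$. Hence the induction hypothesis holds for $j+1$, with $2N+1$ in place of $N$. $\Box$

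**Proof of Proposition 1.** Continue to suppose that $\varrho<|I_k|$. Choose $\kappa$ of maximal length such that $\partial_p^\kappa$ has a nonzero coefficient in $\Lambda^e$. Let $\zeta$ be given by Lemma 3. By (3.4) and Lemma 1,
$$
\Lambda\big(\mathrm e^{\nu e\cdot x}\zeta[D_0](\nu e)\big)=0\qquad\text{for all }\nu\in\mathbb R.
$$
The left side is a polynomial in $\nu$. Its coefficient of $\nu^{\ell_0+\ell}$ is $\Lambda^e(\beta(0,p)^Np^\kappa)$. By the choice of $\kappa$, this equals $\kappa!\,\beta(0,0)^N$ times the coefficient of $\partial_p^\kappa$ in $\Lambda^e$, which is nonzero. This is a contradiction. $\Box$

### 3.4 Equations away from the terminal time

Theorem 2 makes no smoothness assumption on $v$, but restricts the system at $t=T$. We now remove that restriction under an assumption on $v$.

Say that $v$ is *moderate* on an open ball $V\subset\mathbb R^d$ if it is smooth on $(T-\varepsilon,T)\times V$ for some $\varepsilon>0$, and each of its derivatives is $O(\tau^{-C})$ there for some $C$. The constants may depend on the data and on the derivative.

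**Theorem 3.** *Let Assumption 1 hold, and let $D_*$ have a regular, active and coupled jet at some point of $V$. Let $\mathcal D$ be a $C^\infty$ neighbourhood of $D_*$ among the data that agree with $D_*$ outside $V$. Suppose that $v$ is moderate on $V$ for every $D\in\mathcal D$. Then for every $k$ there is $x_0\in V$ such that, for all $t<T$ close enough to $T$, the set*
$$
\big\{(\partial_t^i\partial_x^\alpha v(t,x_0))_{(i,\alpha)\in I_k}:D\in\mathcal D\big\} \tag{3.11}
$$
*has nonempty interior in $\mathbb R^{I_k}$. Consequently:*

*(i) These value functions satisfy no common PDE, of any order, whose zero set in the space of derivatives has empty interior at each $(t,x)$.*

*(ii) They are not all outputs of smooth solutions, on a common cylinder $(T-\varepsilon,T)\times V$, of one differential equation of the form (3.1). Here $\mathcal F$ and $\Pi$ need only be smooth for $t<T$, and no terminal or growth condition is imposed on $w$.*

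**Proof.** By Borel's construction, the jets of data in $\mathcal D$ include a neighbourhood of the given jet. Proposition 1 then provides $x_0$ and a family $D_\vartheta=D+\sum_j\vartheta_j\varphi_j$ in $\mathcal D$, with $\vartheta$ in a small closed ball of $\mathbb R^{I_k}$, such that $\det(\Gamma_{D_\vartheta}\varphi_j)_j$ is a nonzero series for every $\vartheta$.

Let $V_\tau$ be the ball of radius $\tau/2$ around $(T-\tau,x_0)$. Let $\mathcal A_j$ be the set of $\vartheta$ for which
$$
\|v_\vartheta\|_{C^{k,1}(V_\tau)}\le\tau^{-j}\qquad\text{for all }\tau\le1/j.
$$
By BSDE stability and (2.1), $v_\vartheta(t,x)$ is continuous in $\vartheta$. The Arzelà-Ascoli theorem shows that $\mathcal A_j$ is closed. These sets cover the parameter ball, so by Baire's theorem one of them contains a smaller ball, with centre $\vartheta_0$ say.

On that ball, $v_\vartheta-W_\vartheta(\cdot,\cdot,0)$ is negligible on $V_\tau$ by Theorem 1, and is polynomially bounded in $C^{k,1}(V_\tau)$. By interpolation, its derivatives up to order $k$ are negligible. Interpolation also shows that the vector in (3.11), at $t=T-\tau$, is a continuous function $\Xi_\tau(\vartheta)$.

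Let $\hat\Xi_\tau(\vartheta)$ be the same vector for $W_\vartheta(\cdot,\cdot,0)$. It is smooth up to $\tau=0$, and its Jacobian determinant at $\vartheta_0$ has a nonzero Taylor series in $\tau$. Hence its inverse Jacobian there is $O(\tau^{-N})$ for some $N$.

On the ball $|\vartheta-\vartheta_0|\le\tau^{N+1}$, the map $\Xi_\tau$ differs from the affine approximation of $\hat\Xi_\tau$ by $O(\tau^{2N+2})$. After composition with the inverse of that affine map, it differs from the identity by $O(\tau^{N+2})$. By Brouwer's theorem, its image contains a ball for all small $\tau$. This proves the first assertion and (i).

For (ii), eliminate time derivatives as in the proof of Theorem 2. The vector in (3.11) would be a smooth function of $(\partial_x^\alpha w(t,x_0))_{|\alpha|\le l(k+1)}$. By (3.2), the range of that function has measure zero for large $k$. $\Box$

## 4 Connections With Earlier Formulations

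### 4.1 Relationship with Peng (1993)

Add $\gamma(Y_t)$ to the cost, where $\gamma$ is smooth and has derivatives of polynomial growth. As Xu and Yang (2022) observed, Itô's formula converts the problem into (1.1) with
$$
\tilde f=f+\gamma_y\cdot h-\tfrac12z:\gamma_{yy}z,\qquad \tilde G=G+\gamma(\Phi). \tag{4.1}
$$
Assumption 1 is preserved. The map $(G,\Phi)\mapsto(\tilde G,\Phi)$ is local and has a local inverse. All our results therefore apply to Peng's cost, with the hypotheses imposed on $(\tilde f,\tilde G)$.

Letting the horizon vary turns Theorem 2 into a characterization.

**Corollary 1.** *Let Assumption 1 hold. Let $\mathcal O$ be an open set of pairs consisting of a horizon $T$ and a jet that is regular and active for $T$. The following are equivalent.*

*(i) For each $T$, some finite system is exact on the corresponding section of $\mathcal O$.*

*(ii) System (1.3) is exact throughout $\mathcal O$.*

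*(iii) $f_y=0$ and $f_z=0$ at all base points of $\mathcal O$.*

*In this case the first equation of (1.3) is locally independent of $\bar g$, so a scalar HJB equation is locally exact.*

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 2.

Assume (iii) and set $p=0$. All nearby arguments $(t,x,y,P,R,M)$ arise from jets in $\mathcal O$ with horizon $t$. Thus $f_y=f_z=0$ at the minimizer $u_0$ of $K(\cdot,0)$. For every small $S$ we then have $q(u_0)=0$ and $K_u(u_0,0)=0$, so $(\hat u,\hat q)=(u_0,0)$. Hence $\mathcal H=\min_uK(u,0)$, which is the Hamiltonian in the first line of (1.3). Its derivatives in $y$ and $R$ are $f_y$ and $f_z\sigma^\top$, and both vanish. So $W|_{p=0}$ and $\bar v$ formally solve the same scalar equation. $\Box$

### 4.2 Comparison to Xu and Yang (2022)

For (1.3) itself, the error can be computed. At a regular jet, put
$$
H^\Phi(u)=\mathcal L^u\Phi+h(T,x,\Phi,\partial_x\Phi\,\sigma,u),\qquad 
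\Sigma=\partial_uH^\Phi\,H_{uu}^{-1}\,(\partial_uH^\Phi)^\top\big|_{u=u_0}.
$$
The positive semidefinite matrix $\Sigma$ measures how cheaply the control can move $Y$.

**Proposition 2.** *Let Assumption 1 hold, and let $(\bar v,\bar g)$ be the formal solution of (1.3) at a regular jet. With derivatives of $f$ taken at the base point,*
$$
\bar v-v=\tfrac14(f_z:\Sigma f_z)\,\tau^2+O(\tau^3).
$$
*If $f$ does not depend on $z$, then*
$$
\bar v-v=\tfrac16(f_y\cdot\Sigma f_y)\,\tau^3+O(\tau^4).
$$

**Proof.** Let $(\hat v,\hat g)=(W,W_p)|_{p=0}$. By Theorem 1 we may replace $v$ by $\hat v$. Since $W_1=\min_u(H+p\cdot H^\Phi)$, we have $S=-\tau\Sigma+O(\tau^2)$ at $p=0$. Also $\partial_xS$ and $W_{ppp}$ are $O(\tau)$.

Evaluate (2.4) and its $p$-derivative at $p=0$. These equations reduce to (1.3) when $S$, $\partial_xS$ and $W_{ppp}$ are replaced by zero. Thus $\hat v-\bar v$ and $\hat g-\bar g$ are $O(\tau^2)$, together with their $x$-derivatives. By (2.5),
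$$
\partial_\tau(\hat v-\bar v)=\tfrac12f_z:Sf_z+O(\tau^2),
$$
which gives the first formula.

If $f$ does not depend on $z$, then at $p=0$ we have $\hat q=0$, and $\hat u$ does not depend on $S$. The only extra term is $Sf_y$ in the equation for $\partial_\tau\hat g$. Therefore
$$
\hat g-\bar g=-\tfrac12\tau^2\Sigma f_y+O(\tau^3),\qquad \partial_\tau(\hat v-\bar v)=f_y\cdot(\hat g-\bar g)+O(\tau^3).
$$
Integration gives the second formula. $\Box$

When the relevant coefficient is positive, a solution of (1.3) that is smooth up to $T$ lies strictly above $v$ for small $\tau$. The derivation of (1.3) for $v$ in Xu and Yang (2022) is conditional on the existence of an optimal feedback, and Proposition 2 shows that this hypothesis cannot be dropped. The use of (1.3) to describe equilibria is unaffected.

## 5 Applications and Examples

### 5.1 Control-affine dynamics

**Corollary 2.** *Let Assumption 1 hold, with $U$ convex and of nonempty interior. Suppose that $u\mapsto\mu(t,x,u)$ is affine and injective for every $(t,x)$, and that $\sigma$ has rank $m$ on a dense set. Suppose also that either*

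*(a) $u\mapsto\sigma(t,x,u)$ is affine and injective for every $(t,x)$; or*

*(b) $\sigma$ does not depend on $u$, $f_{uz}=h_{uz}=0$, and $f_{uu}$ is positive definite.*

*Then every horizon admits a finite system exact at all regular and active jets if and only if $f$ does not depend on $(y,z)$.*

**Proof.** Sufficiency follows from Corollary 1. Conversely, suppose that $(f_y,f_z)\ne0$ somewhere. Choose such a point $(T,x,y,z,u_0)$ with $T>0$, $u_0$ interior and $\sigma$ of rank $m$. In case (a), the function $\operatorname{tr}a$ is strictly convex in $u$, so we may also require $\partial_ua\ne0$.

Choose $\Phi$ with $\Phi(x)=y$ and $\partial_x\Phi(x)\sigma=z$. In case (b), $H_{uu}$ is positive definite on $U$. In case (a), this is achieved by taking $\partial_x^2G(x)$ to be a large multiple of the identity. Since $\partial_u\mu$ is injective, we can choose $\partial_xG(x)$ so that $H_u(u_0)=0$. The resulting jet is regular, active and coupled, and Theorem 2 applies. $\Box$

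Case (a) includes the wealth equation
$$
dX=[r_0X+(\mu_0-r_0)u]\,dr+\sigma_0u\,dB,\qquad \mu_0\ne r_0,\quad\sigma_0>0,
$$
with investment in a compact interval. For these dynamics, Peng's cost has a finite system in the sense of Corollary 2 exactly when $\tilde f$ in (4.1) is independent of $(y,z)$. If $f$ is Lipschitz in $z$, this forces $\gamma$ to be affine.

The classical mean-variance problem gives a check on Proposition 2. Take $r_0=0$, $\sigma_0=1$, $h=0$, $f=z^2/2$, $G=-x$ and $\Phi=x$, with $\mu_0$ interior to $U$. Then $u_0=f_z=\mu_0$ and $\Sigma=\mu_0^2$, so the gap is $\mu_0^4\tau^2/4+O(\tau^3)$. This agrees with the explicit gap $(\mathrm e^{\mu_0^2\tau}-1-\mu_0^2\tau)/2$ for unconstrained controls, obtained from Zhou and Li (2000) and Basak and Chabakauri (2010).

### 5.2 A mean-variance problem with no common PDE

Let $d=m=n=1$, $dX=u\,dr+dB$, $U=[-\bar u,\bar u]$, $h=0$ and $f=(u^2+z^2)/2$. Then
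$$
J=\mathbb E\Big[\int_t^T\tfrac12u_r^2\,dr+G(X_T)\Big]+\tfrac12\operatorname{Var}\Phi(X_T).
$$
Take $G,\Phi\in C_b^\infty$ with $\Phi$ nonconstant and $\|G'\|_\infty+2\|\Phi\|_\infty\|\Phi'\|_\infty<\bar u$.

We have $\operatorname{Var}\Phi(X_T)=\min_c\mathbb E(\Phi(X_T)-c)^2$, with the minimum attained for $|c|\le\|\Phi\|_\infty$. For each such $c$, the logarithmic transformation solves the control problem. This gives
$$
v(t,x)=\min_cI(\tau,x,c),\qquad 
I(\tau,x,c)=-\log\mathbb E\exp\Big(-G(x+B_\tau)-\tfrac12\big(\Phi(x+B_\tau)-c\big)^2\Big).
$$
The feedback $-I_x$ takes values in $U$ by the bound on the data.

The function $I$ is smooth up to $\tau=0$, with bounded derivatives for bounded $c$, and $I_{cc}=1+O(\tau)$. For small $\tau$, the minimizer is therefore unique and smooth, and $v$ is moderate. Every jet of these data is regular and satisfies (B). It is coupled wherever $\Phi'\ne0$.

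Theorem 3 applies on any ball containing such a point. These value functions are explicit and smooth near $T$, yet they satisfy no common nontrivial PDE in $(t,x)$ of any order.

### 5.3 The role of the assumptions

**Example 1.** Time inconsistency alone does not exclude a finite system. Following Wang, Yong and Zhou (2022, Example 1.1), take $\mu=\sigma=0$, $h=-u$ and $f=y+u+u^2$, with $U=[-1,1]$ and $T\le1$. The optimal control $u_r=(r-t-1)/2$ depends on the starting time. Nevertheless, for all data,
$$
v=G+\tau\Phi-\tfrac14\int_0^\tau(1-r)^2dr.
$$
Thus $v$ solves the finite system $\partial_\tau v=g-\frac14(1-\tau)^2$, $\partial_\tau g=0$. The jets are regular and coupled, but not active.

**Example 2.** The separation condition in (B) cannot simply be removed. Take $dX=u\,dr+dB$ and $h=-uz$. For every control, $Y_r=g(r,X_r)$, where $g$ solves the backward heat equation with terminal value $\Phi$. The problem is then a classical one with running cost $f(t,x,g,\partial_xg,u)$, and (1.3) is its HJB equation, however $f$ depends on $(y,z)$.

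Theorem 2 also leaves room for closed systems on nowhere dense classes of data, such as those of linear-quadratic problems.

## 6 Conclusion

For smooth, regular and active problems, auxiliary value functions do not enlarge the class whose optimal value is described by a finite system on an open set of terminal data. Either the backward state drops out of the Hamiltonian and one HJB equation suffices, or every finite system fails at some finite order in $T-t$. The results concern the precommitted value and do not restrict equations for equilibria.

Three cases are not settled here: minimizers that are degenerate or lie on the boundary of $U$; cross terms in $(u,z)$ with uncontrolled diffusion; and weak solutions that neither follow their formal expansion at $T$ nor fall under Theorem 3. Example 2 shows that a classification in the second case must contain exceptional models.
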